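\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}

\title{Sparsification Measures of Simplicial Complexes\\ via the Square Wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense simplicial complex can be sparsified by sampling simplices in proportion
to their generalized effective resistances. Savostianov, Schaub, Guglielmi and
Tudisco approximate this sampling measure by a kernel-ignoring decomposition
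(KID) of local densities of states. Their main theorem gives accuracy
$\delta/m_{k+1}$ at cost $O(\delta^{-3}m_{k+1}^4m_k^{-3})$, where $m_k$ is the
number of $k$-simplices. We give a short elementary proof, for the same estimator
and with the same constants. It rests on one observation: KID applies to the
Laplacian an average of Fourier partial sums of the square wave. Neither
Jackson's theorem nor an error bound for histograms is needed. The printed
statement omits a failure probability and a condition on the width of the
mollifier. We supply both, and show that the statement is false without them.
\end{abstract}

\section{Introduction}

Simplicial complexes record interactions among any number of nodes, and their
Hodge Laplacians extend spectral graph methods to such data. The price is size,
since a complex may have far more $(k+1)$-simplices than $k$-simplices. Random
sampling removes most of them while nearly preserving the up-Laplacian, but the
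right sampling measure involves a pseudo-inverse. How accurately can this measure
be found from matrix--vector products alone?

\paragraph{Related Work}
Sampling by effective resistance is due to Spielman and Srivastava \cite{SS} and
was extended to complexes in \cite{OPW}. Savostianov, Schaub, Guglielmi and
Tudisco \cite{SSGT} introduced KID, a variant of the kernel polynomial method
\cite{KPM}, and stated the error bound considered here
\cite[Theorem~4.5]{SSGT}. Theirs is the only proof we know of. It quotes a
uniform error bound for spectral histograms, which is derived in
\cite[\S4.1]{DBB} from Jackson's theorem, for a damped expansion of the global
density with Gaussian probes. It then finds the total resistance by a recursion
through the Hodge decompositions of all lower orders.

Our tools are known. The stochastic diagonal estimator comes from
\cite{Hut,BKS}, and our treatment of its fluctuations is that of Baston and
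Nakatsukasa \cite[\S6]{BN}. The closest work in spirit is that of Di Napoli,
Polizzi and Saad \cite{DPS}, who approximate a spectral projector by the
Chebyshev series of a step and read it as a Fourier series. Pointwise bounds for
the damped series are in \cite{JZ}. Writing a truncation error as an average of
the errors for steps is a standard device (see, e.g., \cite[\S5]{LWL}), and the
estimates for the square wave are classical \cite{Zyg}.

\paragraph{Overview of Approach and Main Results}
KID builds a histogram for each simplex and then integrates it. We carry out the
integration first, in closed form. What remains is the diagonal estimator for a
single matrix $q(H)$, where $H$ is the scaled down-Laplacian and the polynomial
$q$ is an average of partial sums of the square wave. The tail of that series
bounds the bias, and the height of its partial sums bounds the variance. This
gives Theorem~\ref{thm:main}.

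The statement in \cite{SSGT} needs some interpretation, and we take it from the
proof given there. That proof bounds the expected error of one coordinate at a
time, identifies a resistance with the integral of its exact histogram, and
divides by the exact total resistance. We prove the theorem in this sense, and we
also prove the printed inequality, for all coordinates at once, with an explicit
failure probability.

\paragraph{Contributions}
\begin{itemize}
\item[\textbf{(i)}] We prove the error and complexity bounds for KID from one
elementary lemma and Hoeffding's inequality. No result of \cite{SSGT} or
\cite{DBB} is used.
\item[\textbf{(ii)}] We show that the qualifications added to the printed
statement cannot be omitted.
\item[\textbf{(iii)}] As by-products, we show that the failure probability
vanishes for dense unweighted complexes, and we treat normalization by the
estimated total resistance.
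\end{itemize}

\paragraph{Outline}
Sections~\ref{sec:pre} and~\ref{sec:sparse} fix the setting.
Section~\ref{sec:kid} recalls the estimator and proves the theorem.
Section~\ref{sec:ext}, on which the proof does not depend, contains (ii) and
(iii). Section~\ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\odot$ for the entrywise product, $\dagger$ for the pseudo-inverse and
$\preceq$ for the semidefinite order. The Chebyshev polynomials are given by
$T_\ell(\cos\theta)=\cos\ell\theta$. Their weight is
$w(x)=2/(\pi\sqrt{1-x^2})$ on $(-1,1)$, extended by zero. A \emph{random sign}
is uniform on $\{-1,1\}$. Hoeffding's inequality \cite{Hoe} says that a linear
combination $\xi$ of independent random signs with variance at most $v$
satisfies
\begin{equation}\label{eq:hoeffding}
\Pr(|\xi|>u)\le 2e^{-u^2/(2v)}\qquad(u>0).
\end{equation}

\subsection{Simplicial Complexes and Laplacian Operators}
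Let $\mathcal K$ be a finite simplicial complex with $m_i$ simplices of order $i$
and boundary matrices $B_i\in\mathbb R^{m_{i-1}\times m_i}$, where $m_{-1}=0$ and
$B_0=0$. Fix $k\ge0$ with $m_{k+1}>0$. The $k$-th Betti number is
$\beta_k=\dim\ker B_k-\rank B_{k+1}$. As in \cite{SSGT}, the complex is
\emph{sufficiently dense} if $m_k/2\ge m_{k-1}+\beta_k$.

Given positive diagonal weight matrices $W_i$, put $A=W_k^{-1}B_{k+1}W_{k+1}$.
This matrix has $k+2$ nonzero entries in each column. The up- and down-Laplacians
are $L_k^\uparrow=AA^\top$ and $L_{k+1}^\downarrow=A^\top A$.

\section{Sparsification of Simplicial Complexes}\label{sec:sparse}

The vector of generalized effective resistances, with the weights absorbed, and
the sparsifying measure are
\[
\mathbf r=\diag P,\qquad P=A^\top(L_k^\uparrow)^\dagger A,\qquad
\mathbf p=\mathbf r/\rho,\qquad \rho=\|\mathbf r\|_1 .
\]
Here $P=A^\dagger A$ is the orthogonal projector onto the image of
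$L_{k+1}^\downarrow$. Its trace is its rank, so a sufficiently dense complex has
\begin{equation}\label{eq:rank}
\rho=\rank B_{k+1}=m_k-\rank B_k-\beta_k\ge m_k-m_{k-1}-\beta_k\ge m_k/2 .
\end{equation}

\begin{problem}
Approximate every entry of $\mathbf p$ to within $\delta/m_{k+1}$, using few
products with $A$ and $A^\top$.
\end{problem}

\section{Sparsification Measure via the Square Wave}\label{sec:kid}

The first two subsections recall the objects of \cite{SSGT}. The third contains
the proof.

\subsection{Density of States}
Let $H=L_{k+1}^\downarrow/\lambda$, where the input $\lambda$ is the largest
eigenvalue of $L_{k+1}^\downarrow$ or any upper bound for it. Let
$(\lambda_i,\mathbf u_i)$ be orthonormal eigenpairs of $H$, and let
$\gamma\in(0,1]$ be its least positive eigenvalue. The $j$-th \emph{local density
of states}, with the kernel removed, is the measure $\mu_j$ that puts mass
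$(\mathbf u_i)_j^2$ at each $\lambda_i>0$. By the spectral theorem,
\begin{equation}\label{eq:spectral}
f(H)_{jj}=\int f\,d\mu_j\quad\text{if }f(0)=0,
\qquad\text{and in particular}\qquad r_j=\int d\mu_j .
\end{equation}

A \emph{mollifier} of width $\Delta$ is a smooth even function $K\ge0$ with
integral $1$ that vanishes outside $(-\Delta,\Delta)$. It is denoted by
$K_{\Delta h}$ in \cite{SSGT}. The \emph{histogram} of simplex $j$ is the
convolution of $K$ with the odd extension of $\mu_j$:
\[
h^{(j)}(y)=\int\bigl(K(y-x)-K(y+x)\bigr)\,d\mu_j(x).
\]
As in \cite{SSGT}, $L$ denotes a Lipschitz constant of the histograms $h^{(j)}$.

We have $\int_0^\infty h^{(j)}=\int\bigl(\int_{-x}^xK\bigr)\,d\mu_j(x)$. Thus the
exact histograms integrate to the resistances, as the method presupposes, if and
only if $K$ has no mass outside $[-\gamma,\gamma]$. We therefore assume
\begin{equation}\label{eq:width}
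\Delta\le\gamma .
\end{equation}
Then $h^{(j)}(y)=\int K(y-x)\,d\mu_j(x)$ for $y\ge0$, and
$h^{(j)}(0)=h^{(j)}(2)=0$.

\subsection{Kernel-ignoring Decomposition}

\begin{definition}[KID approximation, \cite{SSGT}]\label{def:kid}
Draw vectors $\mathbf z^1,\dots,\mathbf z^{N_z}\in\mathbb R^{m_{k+1}}$ whose
entries are independent random signs. For odd $\ell\le M$, estimate the moments
by
\[
\wh d_{\ell j}=\frac2{N_z}\sum_{a=1}^{N_z}z^a_j\,\bigl(T_\ell(H)\mathbf z^a\bigr)_j .
\]
The approximate histograms, resistances and measure are
\[
\wh h^{(j)}=\Bigl(\sum_{\ell\le M\text{ odd}}\wh d_{\ell j}\,wT_\ell\Bigr)*K,
\qquad \wh r_j=\int_0^\infty\wh h^{(j)},\qquad
\wh{\mathbf p}=\wh{\mathbf r}/\rho .
\]
\end{definition}

Division by $\rho$ follows the proof in \cite{SSGT}. Division by the computed
total is treated in Corollary~\ref{cor:normal}.

\subsection{Error Propagation and the Choice of Constants}

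The square wave has the Fourier series
$\frac4\pi\sum_{\ell\text{ odd}}\ell^{-1}\sin\ell\alpha$, which converges to $1$
on $(0,\pi)$. Let $s_M(\alpha)$ be its partial sum over $\ell\le M$.

\begin{lemma}\label{lem:wave}
For $M\ge1$ and $0<\alpha<\pi$,
\[
|1-s_M(\alpha)|\le\frac4{\pi M\sin\alpha}
\qquad\text{and}\qquad 0\le s_M(\alpha)\le\frac4\pi .
\]
\end{lemma}

\begin{proof}
The sums $\sin\alpha+\sin3\alpha+\dots+\sin(2i-1)\alpha=\sin^2(i\alpha)/\sin\alpha$
lie in $[0,1/\sin\alpha]$, so any two differ by at most $1/\sin\alpha$. Abel
summation of the terms with $\ell>M$ gives the first bound.

For the second, we may assume $\alpha\le\pi/2$ by symmetry. If $s_M$ has $\nu$
terms, differentiation shows that
$s_M(\alpha)=\frac2\pi\int_0^\alpha\frac{\sin2\nu u}{\sin u}\,du$. On $(0,\pi/2]$
the arches of the integrand alternate in sign and decrease in area. So the
integral lies between $0$ and the area of the first arch. Since
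$\sin\nu u\le\nu\sin u$, that area is at most
$\int_0^{\pi/(2\nu)}2\nu\cos\nu u\,du=2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal K$ be a sufficiently dense weighted complex, let the mollifier
satisfy \eqref{eq:width}, and let $\delta,\kappa>0$. Suppose that
\[
M\ge24L\,\frac{m_{k+1}}{\delta\,m_k},\qquad
N_z\ge\frac{8\kappa^2}{\pi^2}\,\frac{m_{k+1}^2}{\delta^2m_k^2}.
\]
Then, with probability at least $1-2m_{k+1}e^{-\kappa^2/9}$,
\begin{equation}\label{eq:goal}
\|\mathbf p-\wh{\mathbf p}\|_\infty\le\frac\delta{m_{k+1}} .
\end{equation}
If $\kappa\ge3/2$, then also $\E|p_j-\wh p_j|\le\delta/m_{k+1}$ for every $j$.
The computation takes $O((k+2)m_{k+1}MN_z)$ operations. For the least admissible
$M$ and $N_z$, with $k,L,\kappa$ fixed and $\delta$ bounded, this is
$O(\delta^{-3}m_{k+1}^4m_k^{-3})$.
\end{theorem}

The theorem of \cite{SSGT} is the case $\kappa=\|K\|_\infty$. Since
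$\|K\|_\infty\ge1/(2\Delta)$, that choice has $\kappa\ge3/2$ whenever
$\Delta\le1/3$. For $\Delta\le1/50$ its failure probability is below
$10^{-29}m_{k+1}$.

\begin{proof}
Put $\eta=\delta\rho/m_{k+1}$, so that \eqref{eq:goal} reads
$\|\mathbf r-\wh{\mathbf r}\|_\infty\le\eta$. By \eqref{eq:rank},
\[
M\ge12L/\eta,\qquad N_z\ge2\kappa^2/(\pi\eta)^2 .
\]

\emph{Step 1: the estimator in closed form.}
Write $t=\cos\varphi$ and $x=\cos\theta$ with $\varphi,\theta\in[0,\pi]$. All
integrals in $t$ are over $(-\Delta,\Delta)$. As $K$ is even,
\[
\int_0^\infty(wT_\ell)*K=\int K(t)\int_t^1w(x)T_\ell(x)\,dx\,dt
=\frac2{\pi\ell}\int K(t)\sin\ell\varphi\,dt .
\]
Hence $\wh{\mathbf r}=N_z^{-1}\sum_a\mathbf z^a\odot Q\mathbf z^a$, where
$Q=q(H)$ and $q$ is the odd polynomial
\begin{equation}\label{eq:q}
q(x)=\frac4\pi\sum_{\ell\le M\text{ odd}}\int K(t)\,
\frac{\sin\ell\varphi\,\cos\ell\theta}{\ell}\,dt
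=\int K(t)\,s_M(\varphi-\theta)\,dt .
\end{equation}
The last equality holds because $\cos\ell\varphi=T_\ell(t)$ is odd in $t$, and so
integrates to zero against $K$.

Let $x$ be a positive eigenvalue of $H$. Then $|t|<x$ by \eqref{eq:width}, so
$\alpha=\varphi-\theta=\arcsin x-\arcsin t$ lies in $(0,\pi)$. Moreover
$x=\sin(\alpha+\arcsin t)\le\sin\alpha+|t|$. Lemma~\ref{lem:wave} and the
evenness of $K$ now give
\begin{equation}\label{eq:qbounds}
0\le q(x)\le\frac4\pi,\qquad
|1-q(x)|\le\frac4{\pi M}\int\frac{K(t)}{x-|t|}\,dt
\le\frac8{\pi M}\int\frac{K(t)}{x+t}\,dt .
\end{equation}

\emph{Step 2: bias.}
Integrate the last bound against $\mu_j$, using \eqref{eq:spectral}, and
substitute $y=x+t$. Since $h^{(j)}(y)\le L\min(y,2-y)$ on $[0,2]$,
\begin{equation}\label{eq:bias}
|r_j-Q_{jj}|\le\frac8{\pi M}\int_0^2\frac{h^{(j)}(y)}y\,dy
\le\frac{16\ln2}\pi\,\frac LM\le0.3\,\eta .
\end{equation}

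\emph{Step 3: fluctuation.}
We have
\[
\xi_j:=\wh r_j-Q_{jj}=\frac1{N_z}\sum_a\sum_{i\ne j}Q_{ij}\,z_i^az_j^a ,
\]
and for fixed $j$ the products $z_i^az_j^a$ are independent random signs. By
\eqref{eq:qbounds} and $q(0)=0$, the spectrum of $Q$ lies in $[0,4/\pi]$. So the
variance of $\xi_j$ is
\[
v_j=\frac1{N_z}\sum_{i\ne j}Q_{ij}^2
\le\frac1{N_z}\Bigl\|Q-\frac2\pi I\Bigr\|_2^2
\le\frac4{\pi^2N_z}\le\frac{2\eta^2}{\kappa^2}.
\]
By \eqref{eq:hoeffding}, $\Pr(|\xi_j|>0.7\eta)\le2e^{-\kappa^2/9}$. A union bound
and \eqref{eq:bias} give \eqref{eq:goal}. Also
$\E(\wh r_j-r_j)^2\le(0.09+2/\kappa^2)\eta^2\le\eta^2$ when $\kappa\ge3/2$, which
gives the bound in expectation.

Finally, the recurrence $T_{\ell+1}(x)=2xT_\ell(x)-T_{\ell-1}(x)$ uses $M$
products with $H$ for each $\mathbf z^a$. Applying $A$ and then $A^\top$, each
product costs $O((k+2)m_{k+1})$. As in \cite{SSGT}, we do not count the scalar
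coefficients of $q$, which depend only on $K$ and $M$.
\end{proof}

\section{Test Cases and Extensions}\label{sec:ext}

We keep the notation of the preceding proof.

\subsection{The Qualifications Are Necessary}

\begin{example}[Width of the mollifier]
Suppose that $\Delta\le1$ but $K$ has mass outside $[-\gamma,\gamma]$. Formula
\eqref{eq:q} still holds, and bounded convergence gives $q(x)\to\int_{-x}^xK$ as
$M\to\infty$. This limit is at most $1$, and is less than $1$ at $x=\gamma$.
Choose $j$ with $\mu_j(\{\gamma\})>0$. As $M,N_z\to\infty$, the estimate
$\wh r_j$ converges in probability to a number smaller than $r_j$. So both error
bounds fail for small $\delta$.
\end{example}

\begin{example}[Failure probability]\label{ex:copies}
Let $k=1$, and let $\mathcal K$ consist of $c$ disjoint unweighted copies of the
complete $2$-complex on five vertices. Then $m_0=5c$, $m_1=m_2=10c$, $\beta_1=0$
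and $\rho=6c$, so $\mathcal K$ is sufficiently dense. Fix a mollifier satisfying
\eqref{eq:width}, and let $\kappa=\|K\|_\infty$. The least Lipschitz constant $L$
and the resulting thresholds for $M$ and $N_z$ do not depend on $c$.

By symmetry $r_j=0.6$, so $\sum_{i\ne j}P_{ij}^2=r_j-r_j^2=0.24$. Since $Q\to P$
as $M\to\infty$, we can fix $\delta$ so small that
$\sum_{i\ne j}|Q_{ij}|>0.4>1.3\eta$. Pick one triangle $j$ in each copy. With
probability at least $2^{-9N_z}$ every term of $\xi_j$ is nonnegative, and then
$\wh r_j-r_j>\eta$ by \eqref{eq:bias}. The copies are independent, so
\eqref{eq:goal} holds with probability at most $(1-2^{-9N_z})^c$. For fixed $N_z$
this tends to $0$ as $c\to\infty$. A fixed success probability thus requires
$N_z=\Omega(\log m_2)$, which is the order that Theorem~\ref{thm:main} provides.

The bound in expectation likewise needs some lower bound on $\kappa$. Here
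$L_2^\downarrow=5P$, so we may take $\Delta=1$ and $\kappa=\|K\|_\infty=0.6$.
With the least admissible $N_z$ and $\delta\to0$, the central limit theorem gives
$\E|\xi_j|/\eta\to\sqrt{\pi/6}/\kappa>1$. As $\xi_j$ is symmetric,
$\E|\wh r_j-r_j|\ge\E|\xi_j|$.
\end{example}

\subsection{Dense Complexes and Normalization}

Since $0\preceq Q\preceq\frac4\pi P$ and the two matrices commute, the variance
also satisfies
\begin{equation}\label{eq:local}
v_j\le\frac{(Q^2)_{jj}}{N_z}\le\frac{4Q_{jj}}{\pi N_z}
\le\frac{8r_j\eta^2}{\kappa^2}.
\end{equation}

\begin{corollary}\label{cor:dense}
In Theorem~\ref{thm:main}, let all weights equal $1$ and let
$\kappa=\|K\|_\infty$. Then \eqref{eq:goal} fails with probability at most
$m_k^2\exp\bigl(-m_{k+1}/(132\,m_k)\bigr)$. This tends to $0$ when
$m_{k+1}/(m_k\ln m_k)\to\infty$.
\end{corollary}

\begin{proof}
The diagonal entries of $H$ are equal, and $\tr H\le\rho\le m_k$. Hence
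$r_j\le H_{jj}/\Delta\le2\kappa m_k/m_{k+1}$. As $\kappa\ge1/2$,
\eqref{eq:local} gives $v_j\le32\eta^2m_k/m_{k+1}$. Use this in Step~3, and note
that $2m_{k+1}\le m_k^2$ because a simplex is determined by any two of its
facets.
\end{proof}

When $\rho$ is unknown, one samples from the probability measure
$\widetilde p_j=\wh r_j^{\,+}/S$, where $S=\sum_j\wh r_j^{\,+}$ and
$x^\pm=\max(\pm x,0)$. The same $M$ and $N_z$ suffice if $L$ also controls the
total histogram.

\begin{corollary}\label{cor:normal}
In Theorem~\ref{thm:main}, let $\delta\le1/2$, and let $L$ also be a Lipschitz
constant of $\rho^{-1}\sum_jh^{(j)}$. Then
$\|\mathbf p-\widetilde{\mathbf p}\|_\infty\le\delta/m_{k+1}$, except with
probability at most
\[
2m_{k+1}e^{-\kappa^2/400}+\frac{40}{\kappa\sqrt\rho}+\frac{10}{\kappa^2}.
\]
\end{corollary}

The Lipschitz constant of $K$ always qualifies as such an $L$. Indeed, each of
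these histograms is odd, and on $[0,\infty)$ it is a nonnegative combination of
translates of $K$ with total weight at most $1$.

\begin{proof}
Step~2, applied to $\rho^{-1}\sum_j\mu_j$, gives $|\tr Q-\rho|\le0.3\eta\rho$.
Write
\[
S-\tr Q=\sum_j\xi_j+\sum_j\wh r_j^{\,-}.
\]
The products $z_i^az_j^a$ with $i<j$ are uncorrelated. So the first sum has mean
zero and variance $2\sum_jv_j\le16\rho\eta^2/\kappa^2$. For the second sum, use
$(Q_{jj}+\xi_j)^-\le\xi_j^2/(4Q_{jj})$; if $Q_{jj}=0$, then row $j$ of $Q$
vanishes and $\wh r_j=0$. By \eqref{eq:local}, this sum has mean at most
$m_{k+1}/(\pi N_z)\le\rho\eta/\kappa^2$.

By Markov's inequality and \eqref{eq:hoeffding}, outside an event of the stated
probability we have $|S-\tr Q|\le0.1\eta\rho$ and $|\xi_j|\le0.1\eta$ for all
$j$. Then $S\ge0.8\rho$, because $\eta\le\delta\le1/2$. Since $0\le r_j\le1$,
\[
|\widetilde p_j-p_j|\le\frac{|\wh r_j-r_j|+r_j\,|1-S/\rho|}S
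\le\frac{0.8\eta}{0.8\rho}=\frac\delta{m_{k+1}}. \qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

A resistance is a single integral of a histogram, so there is no need to
approximate the histogram uniformly. Formula \eqref{eq:q} evaluates that integral
and reduces the analysis to two properties of the square wave. The structure of
the complex enters only through the rank count \eqref{eq:rank} and the sparsity
of $A$.

Two limitations remain. First, as in \cite{SSGT}, the complexity bound treats $L$
and $\kappa$ as constants, although $L$ depends on the complex and
\eqref{eq:width} forces $\|K\|_\infty\ge1/(2\gamma)$. Because $\kappa$ is free in
Theorem~\ref{thm:main}, the number of samples need not depend on the gap: the
choice $\kappa^2=9\ln(2m_{k+1}/\zeta)$ gives failure probability at most $\zeta$.
The number of moments still depends on the spectrum through $L$. Second, we do
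not know whether the extra Lipschitz condition in Corollary~\ref{cor:normal} can
be dropped.

\end{document}
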